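# Whether One Control Message Suffices Is Undecidable for Message Sequence Chart Workflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bollig, Függer, and Nowak project every workflow of their coordination language to small, deadlock-free local programs by broadcasting decisions in control messages. We ask how many of these messages a better projection could save. We keep their finite-state local programs and their correctness criterion, which does not allow adding data to user messages. Whether a workflow can be implemented without control messages is decidable in exponential time. Whether it can be implemented with one control message per execution is undecidable, already for three lifelines. In fact, no algorithm distinguishes workflows that need one control message from workflows that need linearly many. Moreover, for every computable function $f$, some workflow $P$ needs only one, yet every implementation of size at most $f(|P|)$ sends linearly many in the worst case. These lower bounds use that a local program knows the sender and the kind of message it waits for. For arbitrary communicating finite-state machines and an unrestricted number of lifelines, we show that no algorithm approximates the optimum within a constant factor.

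## 1 Introduction

A global workflow describes what a group of agents should do, and a projection derives one local program per agent. The main difficulty is that a branch chosen by one agent may concern others who cannot see the choice. Bollig, Függer, and Nowak [7] resolve it in a language for LLM agents based on message sequence charts (MSCs). The owner of a conditional or loop sends its decision to every other lifeline occurring in that construct. This projection is always defined and deadlock-free, and it has size $O(n|P|)$ for a workflow $P$ with $n$ lifelines.

The price is control traffic at every such decision. A coin-tossing example in [7] shows that some workflows need this traffic. Others do not, because their user messages already reveal the decisions. One would therefore like an optimizing projection that sends roughly as few control messages as the given workflow permits.

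**Contributions.** We show that no such projection is computable, and we locate the point at which optimization becomes impossible. For the local language and correctness criterion of [7], we obtain the first two rows of the following table.

| Control messages per execution | Existence of an implementation | Size of the smallest one |
|---|---|---|
| none | decidable in exponential time | at most doubly exponential |
| at most $k$, for any fixed $k\ge1$ | undecidable | no computable bound |
| unrestricted | always [7] | $O(n\lvert P\rvert)$ [7] |

The second row holds for three lifelines and comes with a linear gap. From a counter machine, we construct a workflow that needs exactly one control message if the machine halts. However, every implementation smaller than the running time of the machine has arbitrarily long executions in which a constant fraction of the events are control events (Theorem 1). Thus every computable projection sends linearly many control messages on some workflow for which one is enough.

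This lower bound allows arbitrary jumps, finite-domain variables, and finite control payloads. It requires receives to be blocking, as they are in [7]. For arbitrary communicating finite-state machines, which may poll, guess, and deadlock, we prove a gap of $1$ versus $k/2$ with $k+2$ lifelines (Theorem 2). The first row of the table is Theorem 3.

**Related work.** Realizability without additional messages is undecidable for high-level MSCs [2,16]. It is co-NP-complete for finite protocols with sender-driven choice [15]. Another line of work obtains implementations by adding messages [1,4,9], and [1] optimizes the additions that make a specification satisfy a syntactic locality condition. Choreographic languages let programmers limit the scope of broadcasts [5], and the parallel extension of [7] retains them [6]. We minimize over all correct implementations, in a setting where an implementation always exists and the case of zero messages is decidable. To our knowledge, no undecidability or non-recursive size bound was known for this problem.

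Our construction draws on separability problems for automata. Comparing a computation with a shifted copy of itself goes back to Szymanski and Williams [19], see also [14]. The closest technical predecessor is the proof by Barceló, Figueira, and Morvan that regular 2-colorability of automatic graphs is undecidable [3], with later developments in [8,18,21]. From it we take the idea of a clocked configuration graph whose initial component is regular when the machine halts. Colorings correspond to messages for a receiver with side information [20]. The observation that shifting a slowly varying alternating sequence nearly negates it comes from the Ramsey theory surrounding [10]. We claim no new result on separability. Inseparability alone does not bound control traffic, since the lifeline generating two inseparable inputs can simply announce the answer. Our workflows are designed to make this announcement expensive.

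**Outline.** Section 2 gives introductory examples, and Section 3 defines implementations and their cost. Section 4 encodes counter machines, and Section 5 derives the lower bounds. Section 6 treats implementations without control messages, and Section 7 concludes. The appendix contains the remaining proofs.

## 2 Introductory Examples

We write $1$ for $\top$ and $0$ for $\bot$. For a bit $b$, we abbreviate $\mathtt{msg}\ X(b)\to Y(b)$ by $X\to Y(b)$. Consider the workflow

$$\mathtt{while}\ g@C\ \mathtt{do}\ C\to B(1)\ \mathtt{exit}\ C\to B(0).$$

The projection of [7] sends a control message at each evaluation of $g$. None is needed, since $B$ can loop on the user messages themselves.

Now let $C$ choose two bits $c$ and $r$. It sends the *share* $r$ to $A$ and the share $r\oplus c$ to $B$. Then $B$ must perform one of two actions, depending on $c$. One control message is necessary, and there are two ways to spend it: either $C$ sends $c$ to $B$, or $A$ sends its share to $B$.

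The two ways differ when the exchange is repeated. Suppose that $A$ selects a single round in which $B$ has to act, and that the workflow tells $B$, but not $C$, which round this is. Forwarding the share still takes one message. Relying on $C$ takes a message in every round. Even notifying $C$ does not help, because $C$ would have to wait for a possible notification in every round.

Our construction replaces the shares by long words. They can be decoded by a finite program that contains the whole run of a given counter machine. A program that is too small cannot decode them, and it is forced into unbounded control traffic.

## 3 Implementations and Their Cost

### 3.1 Workflows and Local Programs

We recall the sequential language of [7]. Workflows are generated by

$$\begin{aligned}P::={}&\varepsilon\mid \mathtt{msg}\ A(\vec x)\to B(\vec y)\mid \mathtt{act}\ A:\vec y=f(\vec x)\mid P;P\\ &\mid \mathtt{if}\ g@A\ \mathtt{then}\ P\ \mathtt{else}\ P\mid \mathtt{while}\ g@A\ \mathtt{do}\ P\ \mathtt{exit}\ P,\end{aligned}$$

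and are assumed to be well typed. A *run* executes $P$ with arbitrary outcomes for the guards and builds one word per lifeline. Each of its *steps* is a message, an action, or a guard evaluation. A message appends a send letter and a receive letter at its endpoints. An action appends an action letter. A guard evaluation appends a *choice letter*, recording the guard and its outcome, at the owner. The tuples produced by terminating runs form $[\![P]\!]$.

There is one FIFO channel per ordered pair of lifelines. A tuple of words is an *MSC* if its events have a *linearization*: a total order, extending the local orders, in which the $i$th receive on each channel follows and matches the $i$th send. Matching payloads have the same types, and a constant in the receive requires the same constant in the send. An MSC is *complete* if every send is received. We write $|M|$ for the number of events of $M$, and $\preceq$ for the componentwise prefix order.

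A *local program* for $X$ is built from $\varepsilon$, sends, receives, actions, sequencing, conditionals, and loops. Its guards have two forms. The guard $g@X$ produces a choice letter. The guard $X(x,\vec y)\leftarrow Y$ produces the letter $\mathtt{recv}\ X(b,\vec y)\leftarrow Y$ and branches on the bit $b$. The projection of [7] applies the second form only to control messages. Its grammar and trace semantics also allow it on user messages, and we use it in this way too. The trace language $\mathcal T(S)$ of a local program $S$ is prefix-free [7]. The size of a workflow or program is its number of syntax nodes.

A send or receive is a *control letter* if its payload contains a tag of a reserved type, which workflows cannot use. All other letters are *visible*. By matching, the two ends of a message are both control or both visible. The map $\mathsf{erase}$ deletes control letters.

### 3.2 Machines and Cost

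We prove lower bounds for a more general model than local programs.

**Definition 1 (Systems).** A *system* $\mathcal D$ assigns to each lifeline a *machine*, that is, a finite automaton over its letters in which every state lies on an accepting path. Its *executions*, forming the set $[\![\mathcal D]\!]$, are the complete MSCs all of whose words are accepted. The set $[\![\mathcal D]\!]_{\mathsf{pref}}$ contains the MSCs all of whose words are prefixes of accepted words.

A system is *blocking* if its machines are deterministic, final states have no outgoing transitions, and every state with several outgoing transitions offers either

1. the two outcomes of one guard, or
2. receives from one sender that are all control or all visible, and no two of which match a common send.

A local program $S$ is a blocking machine with at most $|S|+1$ states: one per atomic statement or guard, and one final state. A *distributed program* is a tuple of local programs, and hence a blocking system.

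**Definition 2 (Implementation and Cost).** A system $\mathcal D$ *implements* $P$ if $\mathsf{erase}([\![\mathcal D]\!])=[\![P]\!]$ and $\mathcal D$ is deadlock-free, meaning that every $M\in[\![\mathcal D]\!]_{\mathsf{pref}}$ is a prefix of an execution. It may use additional lifelines.

Let $\mathsf{cost}(M)$ be the number of control messages in an execution $M$, and let $\mathsf{cost}(\mathcal D)$ be its supremum over all executions. Let $\mathsf{opt}(P)\in\mathbb N\cup\{\infty\}$ be the least cost of a distributed program implementing $P$. We say that $\mathcal D$ has *linear overhead* if, for some $\delta>0$, there are arbitrarily large executions $M$ with $\mathsf{cost}(M)\ge\delta|M|$.

The conditions for implementing $P$ are exactly the guarantees proved in [7]. We need three general facts about them. The first is a form of Kahn's determinacy principle [13]. The *outcome sequence* of a lifeline lists the outcomes of its choice letters.

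**Lemma 1 (Determinacy).** *Let $\mathcal D$ be blocking, $M\in[\![\mathcal D]\!]_{\mathsf{pref}}$, and $M'\in[\![\mathcal D]\!]$. If, on every lifeline, the outcome sequences of $M$ and $M'$ are prefix-comparable, then $M\preceq M'$.*

**Lemma 2 (Covering).** *Let $\mathcal D$ be blocking and let $Z\subseteq[\![\mathcal D]\!]$ satisfy $\mathsf{erase}(Z)=[\![P]\!]$. Then $Z=[\![\mathcal D]\!]$, and $\mathcal D$ implements $P$.*

**Lemma 3 (Unbounded Cost Is Linear).** *If a system implements $P$ and has infinite cost, then it has linear overhead.*

## 4 From Counter Machines to Workflows

Fix a deterministic two-counter machine $\mathcal M$ with states $0,\dots,m$. An instruction increments a counter, tests a counter for zero and decrements it if positive, or halts. Let $\mathsf{time}(\mathcal M)\in\mathbb N\cup\{\infty\}$ be the number of steps taken from state $0$ with empty counters. Whether it is finite is undecidable [17].

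### 4.1 Sharing a Bit

A *vertex* $(q,n_1,n_2,j)\in\mathbb N^4$ consists of a configuration and a *clock* $j$. We write $v\to v'$ if the configuration of $v'$ succeeds that of $v$ and the clock increases by one. We write $v\sim v'$ if $v=v'$, $v\to v'$, or $v'\to v$. Let

$$s=(0,0,0,0),\qquad T=\{(0,0,0,j)\mid j\ge1\},$$

and let $K$ be the connected component of $s$ under $\sim$.

Put $\mathsf{code}(q,n_1,n_2,j)=1^q0\,1^{n_1}0\,1^{n_2}0\,1^j0$. A *block* is a word $\langle\sigma,v\rangle=1\,\sigma\,\mathsf{code}(v)$, where the bit $\sigma$ is its *sign*. A *chain* is a concatenation of blocks. Chains decompose uniquely into blocks.

**Definition 3 (Share Relations).** The relation $R_0$ consists of the pairs $(z,z)$, where $z$ is a chain ending in $\langle0,s\rangle$. The relation $R_1$ consists of the pairs $(z,y)$ with

$$\begin{aligned}z&=\langle1,\tau\rangle\ \langle\sigma_1,v_1\rangle\cdots\langle\sigma_r,v_r\rangle\ \langle0,s\rangle,\\ y&=\langle1\oplus\sigma_1,v'_1\rangle\cdots\langle1\oplus\sigma_r,v'_r\rangle\ \langle1,s\rangle\ \langle0,s\rangle,\end{aligned}$$

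where $r\ge0$, $\tau\in T$, and $v_i\sim v'_i$ for all $i$.

For a chain $z$ containing a vertex of $K$, let $\mathsf{key}(z)$ be the sign of the first block with such a vertex. If $\mathcal M$ halts, the keys are the shares of Section 2.

**Lemma 4 (Shares).** *If $\mathcal M$ halts, then $K$ is finite, and $\mathsf{key}(z)\oplus\mathsf{key}(y)=c$ for all $c\in\{0,1\}$ and $(z,y)\in R_c$.*

On the other hand, a long run of $\mathcal M$ yields two pairs that differ only in the length of one clock field.

**Lemma 5 (Hard Pairs).** *Let $N,H\ge1$ be integers with $N\le\mathsf{time}(\mathcal M)$. There are chains $z=u\,\pi^H u'$ and $y$ such that:*

1. *$\pi$ ends in $1^{N+N!}0$;*
2. *$y$ arises from $z$ by replacing this suffix of the last copy of $\pi$ by $1^N0$;*
3. *$(z,z)\in R_0$ and $(z,y)\in R_1$.*

### 4.2 Generating and Reading Shares

**Lemma 6 (Generators).** *For $c\in\{0,1\}$, one can compute a workflow $G_c$ of size $O((m+1)^2)$ that consists of guards owned by $C$ and one-bit messages from $C$ to $A$ and $B$. The pairs of words that its runs send to $A$ and $B$ are exactly those in $R_c$.*

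Let $\mathsf{End}$ be $C\to A(0);C\to B(0)$. For workflows $Q_0,Q_1$, define

$$\mathsf{Ask}_C(Q_0,Q_1)=\big(\mathtt{if}\ g@C\ \mathtt{then}\ \{G_1;\mathsf{End};Q_1\}\ \mathtt{else}\ \{G_0;\mathsf{End};Q_0\}\big);\ \mathsf{End}.$$

Thus $C$ chooses a bit $c$, distributes shares of it, and the workflow continues with $Q_c$. If $C$ does not occur in $Q_0$ or $Q_1$, its words are traces of a local program $\mathsf{Ask}^\circ_C$ that does not depend on $Q_0,Q_1$. This program is obtained from $\mathsf{Ask}_C(\varepsilon,\varepsilon)$ by replacing each message by its send.

The second $\mathsf{End}$ lets a structured program leave two nested loops. For a bit string $u$, let $?u$ be the sequence of letters that receive $u$ from $C$.

**Lemma 7 (Readers).** *Suppose that $\mathcal M$ halts. For $X\in\{A,B\}$ and local programs $S_0,S_1$ at $X$, there is a local program $\mathsf{Read}_{X,C}(S_0,S_1)$ with the following property. If $z$ is a chain containing a vertex of $K$ and $w\in\mathcal T(S_{\mathsf{key}(z)})$, then $?z\,?0\,w\,?0$ is one of its traces.*

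## 5 Lower Bounds

Let $\mathsf{out}_0$ and $\mathsf{out}_1$ be two different actions of $B$.

### 5.1 Blocking Implementations

We define a workflow over the lifelines $A,B,C$:

$$\begin{aligned}\mathsf{Round}(Q_0,Q_1)={}&A\to C(1);\ \mathsf{Ask}_C(Q_0,Q_1);\ B\to C(1);\ C\to A(1),\\ \mathsf{Idle}={}&A\to B(1);\ \mathsf{Round}(\varepsilon,\varepsilon),\\ P_{\mathcal M}={}&\mathtt{while}\ d@A\ \mathtt{do}\ \mathsf{Idle}\ \mathtt{exit}\ \{A\to B(0);\ \mathsf{Round}(\mathsf{out}_0,\mathsf{out}_1)\};\\ &\mathtt{while}\ d@A\ \mathtt{do}\ \mathsf{Idle}\ \mathtt{exit}\ \{A\to B(0);\ A\to C(0)\}.\end{aligned}$$

Every run consists of idle rounds, one *selected* round in which $B$ acts, and further idle rounds. The visible letters of $C$ do not show which round is selected. The workflow is computable from $\mathcal M$ and has size $O((m+1)^2)$.

**Theorem 1 (One versus Linearly Many).**

1. *If $\mathcal M$ halts, then $\mathsf{opt}(P_{\mathcal M})=1$.*
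2. *If a blocking system implements $P_{\mathcal M}$ and the machine of $B$ has at most $\mathsf{time}(\mathcal M)$ states, then the system has linear overhead.*

For item 1, $A$ forwards its key in the selected round. For item 2, bounded cost yields a history after which $C$ handles both hard pairs without control letters. We select that round. There, $B$ cannot distinguish the two pairs, and $A$ receives the same word in both.

**Corollary 1 (No Optimizing Projection).** *The following hold already for workflows with three lifelines.*

1. *For every fixed $k\ge1$, it is undecidable whether $\mathsf{opt}(P)\le k$. It is also undecidable whether $\mathsf{opt}(P)<\infty$.*
2. *For every computable $f$, there is a workflow $P$ with $\mathsf{opt}(P)=1$ such that every distributed program of size at most $f(|P|)$ implementing $P$ has linear overhead.*
3. *For every algorithm that maps workflows to blocking implementations, there is a workflow $P$ with $\mathsf{opt}(P)=1$ on which its output has linear overhead.*

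*Proof.* If $\mathcal M$ does not halt, Theorem 1(2) applies to every blocking implementation, so $\mathsf{opt}(P_{\mathcal M})=\infty$. Together with Theorem 1(1), this gives item 1.

If item 2 or 3 failed, we could compute from $\mathcal M$ a number $N$ such that, whenever $\mathcal M$ halts, $P_{\mathcal M}$ has a blocking implementation without linear overhead in which $B$ has at most $N$ states. Theorem 1(2) would then give $\mathsf{time}(\mathcal M)<N$ for every halting $\mathcal M$. Simulating $N$ steps would decide halting. ∎

The last step is the standard argument for non-recursive trade-offs [11].

### 5.2 Arbitrary Machines

Blocking matters for the linear gap. If $C$ could accept either a control message or a visible message from $A$ in the same state, then $A$ could notify $C$, and $C$ could send its bit to $B$. Two messages would suffice for $P_{\mathcal M}$. Approximation nevertheless remains impossible when there are more lifelines.

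For lifelines $A,B,C_1,\dots,C_k$, bits $b$, and $1\le i\le k$, put

$$W_k^b=\mathsf{out}_b,\qquad W_{i-1}^b=\mathsf{Ask}_{C_i}(W_i^b,W_i^{1\oplus b}),\qquad P_{\mathcal M,k}=W_0^0.$$

Here each $C_i$ distributes shares of a bit $c_i$, and $B$ performs $\mathsf{out}_{c_1\oplus\dots\oplus c_k}$.

**Theorem 2 (Inapproximability).** *Let $k\ge1$.*

1. *If $\mathcal M$ halts, a distributed program of cost $1$ implements $P_{\mathcal M,k}$.*
2. *Otherwise, every system $\mathcal D$ with $\mathsf{erase}([\![\mathcal D]\!])=[\![P_{\mathcal M,k}]\!]$ has cost at least $k/2$, even if it is neither blocking nor deadlock-free.*

Taking $k>2\rho$ shows that no algorithm approximates the least cost of an implementing system within a constant factor $\rho$. Taking $k=3$ shows that the existence of such a system with cost at most $1$ is undecidable for five lifelines.

## 6 Implementations without Control Messages

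The threshold in Corollary 1(1) is exact.

**Theorem 3 (Zero Control Messages).** *It is decidable in exponential time whether $\mathsf{opt}(P)=0$. If so, a distributed program of cost $0$ and size $2^{2^{O(|P|)}}$ implements $P$.*

By Lemma 2, the lifelines can be treated separately: each needs a local program whose traces include all its words. Determinizing an automaton is not enough, since the result must be a structured program. We instead search for a derivation in a finite Hoare logic [12] whose assertions are sets of automaton states.

## 7 Conclusion

The broadcasts of [7] can be eliminated algorithmically whenever all of them are unnecessary. Once a single control message is needed, a projection with computably bounded output cannot even guarantee bounded control traffic. Optimizing projections must therefore restrict the workflows, give up optimality, or change the model. Our bounds concern finite-state local control and unchanged user messages. They do not apply if agents may attach data to user messages or transmit unbounded histories.

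We leave three questions open. Is $\mathsf{opt}$ computable for two lifelines? Is the size bound in Theorem 3 tight? And is the existence of an implementation of finite cost decidable for arbitrary, non-blocking machines?

## A Proofs

### A.1 Proof of Lemma 1 (Determinacy)

Let $M=(w_X)_X$ and $M'=(w'_X)_X$. By induction along a linearization of $M$, we show that $w_X[1..i]$ is a prefix of $w'_X$ for each event $(X,i)$.

By induction, both words reach the same state after $i-1$ letters. This state has an outgoing transition, so it is not final, and $w'_X$ has an $i$th letter. Suppose that this letter differs from $w_X[i]$. The two letters cannot be the outcomes of a guard, since the outcome sequences are comparable. Hence they are receives from one sender $Y$, and both are the $r$th receive on that channel for the same $r$. The $r$th send on the channel in $M$ precedes $(X,i)$. By induction, it is also the $r$th send in $M'$. It therefore matches both letters, contradicting Definition 1. ∎

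### A.2 Proof of Lemma 2 (Covering)

Let $M\in[\![\mathcal D]\!]_{\mathsf{pref}}$. Run $P$, giving the $i$th guard evaluation of each lifeline the outcome of its $i$th choice letter in $M$, or $0$ if there is none. Only finitely many outcomes are $1$, so the run terminates. Choose $M'\in Z$ whose erasure is the resulting MSC. Lemma 1 gives $M\preceq M'$, which proves deadlock-freedom.

If $M$ is an execution, its words end in final states. These have no outgoing transitions, so $M=M'\in Z$. ∎

### A.3 Proof of Lemma 3 (Unbounded Cost Is Linear)

Let $M$ be an execution of cost $k\ge1$. Fix accepting paths for its words and a run of $P$ producing $\mathsf{erase}(M)$. For each control letter, *mark* the step containing the next visible letter on the same lifeline, if there is one. At most $2k$ steps are marked.

The *profile* of a step consists of its syntactic position in $P$ and one state per lifeline. This is the state just after the lifeline's last visible letter in an earlier step, or its starting state if there is no such letter. The number $p$ of possible profiles depends only on $P$ and the system.

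If $p+1$ consecutive steps are unmarked, two of them, $i<j$, have the same profile. Delete the letters of steps $i,\dots,j-1$. The remaining steps form a run of $P$. On each lifeline, we have removed a cycle of visible letters, so the word is still accepted. Messages are removed together with both endpoints, so the tuple is still a complete MSC. It is thus an execution of cost $k$.

Repeating this yields an execution $M'$ of cost $k$ whose run has at most $(2k+1)p+2k$ steps. Hence $2k\le|M'|=O(k)$. Since $k$ can be arbitrarily large, the claim follows. ∎

### A.4 Proof of Lemma 4 (Shares)

Let $e$ be the last vertex on the $\to$-path from $s$, and let $h$ be its clock. Since $\to$ is a partial function and $e$ has no successor, the set of vertices that reach $e$ is closed under $\sim$. It therefore equals $K$. Each vertex has finitely many predecessors, and a path to $e$ has length at most $h$. So $K$ is finite. The path from $(0,0,0,j)$ ends at clock $h+j$, so $K\cap T=\emptyset$.

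The claim about keys is immediate for $c=0$. For $c=1$, ignore the first block of $z$, whose vertex is outside $K$, and the last block of $y$. Pair the remaining blocks in order. Paired blocks have opposite signs, and their vertices are both inside or both outside $K$. The last pair is inside. Thus the keys are the signs of one such pair, and they differ. ∎

### A.5 Proof of Lemma 5 (Hard Pairs)

Let $s=v_0\to v_1\to\dots\to v_N$, and obtain $v'_i$ from $v_i$ by adding $N!$ to the clock. Then $v'_0\in T$ and $v'_0\to\dots\to v'_N$. Let $a_1,\dots,a_\ell$ be the sequence

$$v'_0,\dots,v'_{N-1},\ \underbrace{v'_N,\dots,v'_N}_{2H},\ v_N,v_{N-1},\dots,v_0,\ v_0.$$

Its length $\ell=2N+2H+2$ is even. Let $J=N+2H$ be the position of the last $v'_N$. Put $b_J=v_N$ and $b_j=a_j$ for $j\ne J$, and define

$$z=\prod_{j=1}^{\ell}\langle j\bmod2,a_j\rangle,\qquad y=\prod_{j=1}^{\ell}\langle j\bmod2,b_j\rangle.$$

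Let $\pi$ consist of blocks $N+1$ and $N+2$ of $z$. Blocks $N+1,\dots,J$ form $\pi^H$, and items 1 and 2 follow.

Since $z$ ends in $\langle0,s\rangle$, we have $(z,z)\in R_0$. Moreover, $z$ starts with $\langle1,v'_0\rangle$, and $y$ ends in $\langle1,s\rangle\langle0,s\rangle$. For $1\le j\le\ell-2$, block $j+1$ of $z$ and block $j$ of $y$ have opposite signs, and $a_{j+1}\sim b_j$. Indeed, for $j=J$ both vertices are $v_N$, and otherwise they are equal or adjacent on one of the two paths. Hence $(z,y)\in R_1$. ∎

### A.6 Proof of Lemma 6 (Generators)

We use regular expressions over pairs of words, with componentwise concatenation. The pairs of equal codes are described by $I=((1,1)^*(0,0))^4$.

Each branch of an instruction is described by a product of four factors. The state contributes $(1^q0,1^{q'}0)$. An unchanged counter contributes $(1,1)^*(0,0)$, and a counter found to be zero contributes $(0,0)$. An incremented counter and the clock each contribute $(1,1)^*(0,10)$. A decremented counter contributes $(1,1)^*(10,0)$.

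Let $E$ be the union of $I$, these products, and their converses. It describes $\sim$ and has size $O((m+1)^2)$. Then

$$\begin{aligned}R_0&=\big((10,10)I\cup(11,11)I\big)^*\,(\langle0,s\rangle,\langle0,s\rangle),\\ R_1&=(110001,\varepsilon)(1,\varepsilon)^*(0,\varepsilon)\,\big((10,11)E\cup(11,10)E\big)^*\,(\langle0,s\rangle,\langle1,s\rangle\langle0,s\rangle).\end{aligned}$$

Translate a fixed pair into the messages that send its two words to $A$ and $B$. Translate concatenation into sequencing, union into a conditional owned by $C$, and star into a loop owned by $C$ with empty exit. ∎

### A.7 Proof of Lemma 7 (Readers)

Write $?$ for the guard $X(x)\leftarrow C$, and omit empty exits. Let

$$\mathsf{Num}=\mathtt{while}\ ?\ \mathtt{do}\ \varepsilon,\qquad \mathsf{Skip}=\mathtt{while}\ ?\ \mathtt{do}\ \{(\mathtt{if}\ ?\ \mathtt{then}\ \varepsilon\ \mathtt{else}\ \varepsilon);\ \mathsf{Num}^4\},$$

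where powers denote repeated sequencing. Then $\mathsf{Num}$ reads one field $1^j0$, and $\mathsf{Skip}$ reads a chain followed by $0$.

For a prefix $u$ of a code, containing $|u|_0$ zeros, define

$$\mathsf{Test}_u(S)=\begin{cases}S&\text{if }u\in\mathsf{code}(K),\\ \mathsf{Num}^{4-|u|_0}&\text{if no word of }\mathsf{code}(K)\text{ starts with }u,\\ \mathtt{if}\ ?\ \mathtt{then}\ \mathsf{Test}_{u1}(S)\ \mathtt{else}\ \mathsf{Test}_{u0}(S)&\text{otherwise.}\end{cases}$$

The recursion terminates because $K$ is finite. The program $\mathsf{Test}_\varepsilon(S)$ reads $\mathsf{code}(v)$ and then executes $S$ exactly when $v\in K$. Define $\mathsf{Read}_{X,C}(S_0,S_1)$ as

$$\mathtt{while}\ ?\ \mathtt{do}\ \{\mathtt{if}\ ?\ \mathtt{then}\ \mathsf{Test}_\varepsilon(\mathsf{Skip};S_1)\ \mathtt{else}\ \mathsf{Test}_\varepsilon(\mathsf{Skip};S_0)\}.$$

Each iteration reads one block, until the first block with a vertex in $K$. In that iteration, $\mathsf{Skip}$ reads the rest of $z$ and the first $0$, and then $S_{\mathsf{key}(z)}$ is executed. The second $0$ ends the outer loop. ∎

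### A.8 Proof of Theorem 1 (One versus Linearly Many)

**Item 1.** Write $!Y(b)$ for sending the bit $b$ to $Y$. For a control tag $\kappa$, let

$$\mathsf{Tell}_b=\mathtt{send}\ A(b,\kappa)\to B,\qquad \mathsf{Hear}_b=\mathtt{if}\ B(x,\kappa)\leftarrow A\ \mathtt{then}\ \mathsf{out}_{1\oplus b}\ \mathtt{else}\ \mathsf{out}_b.$$

Define

$$\begin{aligned}F_A(S_0,S_1)&={!C(1)};\ \mathsf{Read}_{A,C}(S_0,S_1);\ \mathtt{recv}\ A(1)\leftarrow C,\\ F_B(S_0,S_1)&=\mathsf{Read}_{B,C}(S_0,S_1);\ {!C(1)}.\end{aligned}$$

The local programs are

$$\begin{aligned}S_A={}&\mathtt{while}\ d@A\ \mathtt{do}\ \{!B(1);F_A(\varepsilon,\varepsilon)\}\ \mathtt{exit}\ \{!B(0);F_A(\mathsf{Tell}_0,\mathsf{Tell}_1)\};\\ &\mathtt{while}\ d@A\ \mathtt{do}\ \{!B(1);F_A(\varepsilon,\varepsilon)\}\ \mathtt{exit}\ \{!B(0);\ !C(0)\},\\ S_B={}&\mathtt{while}\ B(x)\leftarrow A\ \mathtt{do}\ F_B(\varepsilon,\varepsilon)\ \mathtt{exit}\ F_B(\mathsf{Hear}_0,\mathsf{Hear}_1);\\ &\mathtt{while}\ B(x)\leftarrow A\ \mathtt{do}\ F_B(\varepsilon,\varepsilon)\ \mathtt{exit}\ \varepsilon,\\ S_C={}&\mathtt{while}\ C(x)\leftarrow A\ \mathtt{do}\ \{\mathsf{Ask}^\circ_C;\ \mathtt{recv}\ C(1)\leftarrow B;\ !A(1)\}\ \mathtt{exit}\ \varepsilon.\end{aligned}$$

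Take a run of $P_{\mathcal M}$ whose selected round has bit $c$ and shares $(z,y)\in R_c$. Immediately before the step $\mathsf{out}_c$, insert a control message from $A$ to $B$ with payload $(\mathsf{key}(z),\kappa)$. The result is a complete MSC. By Lemmas 4 and 7, its words are traces of $S_A,S_B,S_C$. Lemma 2 shows that these programs implement $P_{\mathcal M}$ and that every execution has cost $1$.

Cost $0$ is impossible. Choose $(z,y)\in R_1$, and note that $(y,y)\in R_0$. Selecting the first round with either pair gives two words of $B$ that agree until one has $\mathsf{out}_1$ and the other $\mathsf{out}_0$. No blocking machine accepts both.

**Item 2.** Let $\mathcal D$ be the system, and let the machine of $B$ have $N\le\mathsf{time}(\mathcal M)$ states. By Lemma 3, it suffices to refute $\mathsf{cost}(\mathcal D)\le t$ for each $t\in\mathbb N$. Assume this bound. Then every word of an execution has at most $t$ control letters.

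In a blocking machine, a state with a visible outgoing letter has only visible outgoing letters. Induction on $|r|$ gives the following fact.

> **(S)** Suppose that a word $r$ of visible letters labels a path from a state $q$. If $w$ labels a path from $q$ and $\mathsf{erase}(w)$ starts with $r$, then $w$ starts with $r$.

Apply Lemma 5 with $H=(t+1)(N+1)$ to obtain $z,y,\pi$. Fix a run of $\mathsf{Ask}_C$ of *type* $0$, with bit $0$ and shares $(z,z)$. Fix another of *type* $1$, with bit $1$ and shares $(z,y)$. Let $g_c$ be the word of $C$ in type $c$. It contains only choice letters and sends. In a round of type $c$, whether idle or selected, the visible word of $C$ is

$$r_c=(\mathtt{recv}\ C(1)\leftarrow A)\cdot g_c\cdot(\mathtt{recv}\ C(1)\leftarrow B)\cdot(\mathtt{send}\ C(1)\to A).$$

*Step 1: a round in which $C$ has no control letter.* For a nonempty $w\in\{0,1\}^*$, consider the executions whose erasures begin with $|w|$ idle rounds of types $w$. In one of them, let $e$ be the last visible event of $C$ in round $|w|$. All later guard evaluations of the run are causally after $e$, because $A$ receives the message sent at $e$ before deciding again.

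The causal past of $e$, including $e$, belongs to $[\![\mathcal D]\!]_{\mathsf{pref}}$. Its outcome sequences are prefixes of those of all the executions considered. By Lemma 1, it is a prefix of each of them. Hence the word of $C$ up to $e$ depends only on $w$. Call it $u_w$, and put $u_\varepsilon=\varepsilon$.

Choose $w$ so that $u_w$ has the largest number of control letters. This is possible because the number is at most $t$. Each $u_{wc}$ extends $u_w$ and has no further control letter. Therefore

$$u_{w0}=u_wr_0,\qquad u_{w1}=u_wr_1.$$

*Step 2: selecting this round.* Take an execution with idle rounds of types $w$, followed by a selected round of type $0$. The word of $C$ starts with $u_w$ and, by (S), continues with $r_0$. Let $M_0$ be the causal past of the last event of this $r_0$. Since that event follows the message from $B$ to $C$, the MSC $M_0$ contains the receives $?z$ and the action $\mathsf{out}_0$ of $B$ in the selected round.

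*Step 3: shortening the word of $B$.* Split the path on which $B$ reads $?\pi^H$ into $H$ consecutive segments, each ending with the last receive of one copy of $\pi$. At most $t$ segments contain control letters. By the choice of $H$, some $N$ consecutive segments contain none. Two of their $N+1$ boundary states coincide, say in $q$.

Thus $q$ lies on a cycle labelled by a positive power of $?\pi$, and every power of $?\pi$ labels a path from $q$. By (S), $B$ has no control letter from the first of these two visits to $q$ until the end of $\pi^H$. In particular, it reads the final field $1^{N+N!}$ without interruption.

The machine is deterministic and has $N$ states. While it reads this field, its states are therefore periodic from position $N$ at the latest, with a period of at most $N$. This period divides $N!$, so the states after $N$ and $N+N!$ letters coincide. Deleting the last $N!$ of these receives leaves the label of a path, on which $B$ reads $y$ in place of $z$ and still performs $\mathsf{out}_0$.

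*Step 4: exchanging the type.* Obtain $M_1$ from $M_0$ by making this deletion and replacing the last $g_0$ in the word of $C$ by $g_1$. The word of $C$ becomes $u_{w1}$, so every word of $M_1$ labels a path from an initial state.

To see that $M_1$ is an MSC, take a linearization of $M_0$ in which the events of this $g_0$ are consecutive. One exists because $g_0$ has no receive. Replace these events by $g_1$, and delete the $N!$ receives. Both $g_0$ and $g_1$ send $z00$ to $A$. The word sent to $B$ changes from $z00$ to $y00$, as does the word that $B$ receives, and those receives all follow the replaced events. No other message changes. We thus have a linearization of $M_1$, and $M_1\in[\![\mathcal D]\!]_{\mathsf{pref}}$.

By deadlock-freedom, $M_1$ extends to an execution, whose erasure lies in $[\![P_{\mathcal M}]\!]$. In its selected round, however, $C$ chooses the bit $1$ and $B$ performs $\mathsf{out}_0$. This is a contradiction. ∎

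### A.9 Proof of Theorem 2 (Inapproximability)

**Item 1.** Lifeline $C_i$ runs $\mathsf{Ask}^\circ_{C_i}$. Each $X\in\{A,B\}$ runs $U^0_{X,0}$, where

$$U^b_{A,k}=\mathsf{Tell}_b,\qquad U^b_{B,k}=\mathsf{Hear}_b,\qquad U^b_{X,i-1}=\mathsf{Read}_{X,C_i}(U^b_{X,i},U^{1\oplus b}_{X,i}).$$

Take a run with shares $(z_i,y_i)\in R_{c_i}$. Immediately before the action of $B$, insert a control message from $A$ to $B$ carrying $\bigoplus_i\mathsf{key}(z_i)$. By Lemma 4, adding $\bigoplus_i\mathsf{key}(y_i)$ to this bit gives $\bigoplus_i c_i$. By Lemma 7, all words are traces of the programs above. Lemma 2 proves the claim.

**Item 2.** Suppose that $\mathsf{cost}(\mathcal D)=t<k/2$ and that the machine of $B$ has $p$ states. Apply Lemma 5 with $N=p(t+1)$ and $H=1$. Define types $0$ and $1$ as in A.8, and let $g^i_c$ be the visible word of $C_i$ in type $c$.

Give $C_i$ type $1$ if its machine accepts $g^i_0$, and type $0$ otherwise. Take an execution that erases to the resulting run. At most $2t<k$ lifelines have control letters, so some $C_i$ has none. Its machine accepts its visible word. By the choice of types, $C_i$ therefore has type $1$, and its machine also accepts $g^i_0$.

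Consider an accepting path of $B$ in this execution. It reads $y$ from $C_i$, including the field $1^N$ of Lemma 5(2). At most $t$ control letters interrupt this field, so it contains $p$ consecutive receives. These contain a cycle of length at most $p$, and this length divides $N!$. Repeating the cycle gives an accepting path with $N!$ additional receives, on which $B$ reads $z$ in place of $y$.

Use this word for $B$, and use $g^i_0$ for $C_i$. Since $C_i$ has no receives, its events can be placed first in a linearization. Each channel from $C_i$ again carries exactly what is received from it, and the other channels are unchanged. We obtain an execution in which $c_i$ has changed, while the other bits and the action of $B$ have not. Its erasure is not in $[\![P_{\mathcal M,k}]\!]$, a contradiction. ∎

### A.10 Proof of Theorem 3 (Zero Control Messages)

Let $L_X$ be the set of words of $X$ in $[\![P]\!]$. If a distributed program $(S_X)_X$ of cost $0$ implements $P$, then $L_X\subseteq\mathcal T(S_X)$ for every $X$. Conversely, these inclusions give an implementation of cost $0$ by Lemma 2 with $Z=[\![P]\!]$. We may therefore fix one lifeline $X$.

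The language $L_X$ has a regular expression of size $O(|P|)$. Construct for it an automaton without $\varepsilon$-transitions, with $O(|P|)$ states, a set $I$ of initial states, and a single final state $f$. We arrange that $f$ has no outgoing transition and is reachable from every state.

For sets of states $U,V$, write $\{U\}S\{V\}$ if every path from $U$ to $f$ has an initial segment that is labelled by a trace of $S$ and ends in $V$. Then $L_X\subseteq\mathcal T(S)$ if and only if $\{I\}S\{\{f\}\}$.

Let $Ua$ be the set of $a$-successors of $U$. Call $U$ *ready* for a set of letters if $f\notin U$ and all transitions leaving $U$ have labels in that set. For a guard, let $a$ and $b$ be the letters of its outcomes $1$ and $0$. We claim that $\{U\}S\{V\}$ is characterized as follows.

| $S$ | Condition |
|---|---|
| $\varepsilon$ | $U\subseteq V$ |
| atomic statement $a$ | $U$ is ready for $\{a\}$, and $Ua\subseteq V$ |
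| $S_1;S_2$ | for some $W$: $\{U\}S_1\{W\}$ and $\{W\}S_2\{V\}$ |
| conditional with branches $S_1,S_2$ | $U$ is ready for $\{a,b\}$, $\{Ua\}S_1\{V\}$, and $\{Ub\}S_2\{V\}$ |
| loop with body $S_1$ and exit $S_2$ | for some $W\supseteq U$ ready for $\{a,b\}$: $\{Wa\}S_1\{W\}$ and $\{Wb\}S_2\{V\}$ |

Each condition is sufficient by the trace semantics, using induction on the length of the path for loops. Necessity for $\varepsilon$, atomic statements, and conditionals follows because every state can reach $f$.

For a sequence, let $W$ contain the states reached from $U$ by traces of $S_1$. Then $\{U\}S_1\{W\}$. Suppose that $q\in W$ is reached by $u\in\mathcal T(S_1)$, and append any path from $q$ to $f$. The combined path has an initial segment ending in $V$ and labelled $u_1u_2$, with $u_i\in\mathcal T(S_i)$. Prefix-freeness gives $u_1=u$. Hence $\{W\}S_2\{V\}$.

For a loop, let $W$ contain the states reached from $U$ by words $u\in(a\,\mathcal T(S_1))^*$. Since $\mathcal T(S_1)$ is prefix-free and $a\ne b$, any trace of $S$ that is prefix-comparable with such a $u$ has the form $uv$ with $v\in\mathcal T(S)$. As before, this gives $\{W\}S\{V\}$. Every trace of $S$ starts with a word of $a\,\mathcal T(S_1)$ or of $b\,\mathcal T(S_2)$, and in the second case it ends there. Together with the definition of $W$, this yields readiness and both triples.

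If $U$ is empty, the program $\varepsilon$ suffices. Otherwise, readiness implies that the atomic statement, or one of the two guard letters, occurs in the automaton. One letter of a guard determines the other, so only $O(|P|)$ statements and guards need to be considered.

Consequently, the pairs $(U,V)$ for which some $S$ satisfies $\{U\}S\{V\}$ form the least set closed under the five rules of the table. There are $2^{O(|P|)}$ pairs, so saturation computes this set in exponential time. Each new pair is witnessed by a program built from at most two earlier witnesses and one additional node. Every witness therefore has size $2^{2^{O(|P|)}}$. It remains to check the pair $(I,\{f\})$ for each lifeline. ∎
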